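# Two AUCs Do Not Control the Qini Coefficient: Placebo Generalization Bounds and Matching Lower Bounds for Balanced Trials

Claude

*Autonomous unpublished manuscript*

## Outline

Betlei, Diemert and Amini bound the generalization error of the Qini coefficient by writing it as a combination of two within-arm AUCs. We determine how far this approach extends to the coefficient as they define it, with controls reweighted in every prefix of the ranking. We consider trials with fair-coin assignment and response probabilities at most 1/2.

With rare outcomes, a model class can have zero within-arm complexity and still reach a training Qini close to 3/4 when there is no uplift. The missing term is the *placebo Qini* $\hat\Pi$, the best Qini that the class reaches, on average, when the treatment labels are redrawn. Adding it to any uniform AUC bound gives a valid bound, up to an absolute constant. When there is no uplift, this term is necessary for every class.

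The placebo Qini alone can understate overfitting by an unbounded factor. In large samples with outcome rate $p\le1/8$, the worst-case overfitting has order $\min\{\hat\Pi^{1/2},(\hat\Pi^2/p)^{1/3}\}$.

- Problem formulation
- Current methods
- Proposed contributions
- Constructions
- Conclusion and remaining proofs

## Problem formulation

The data are i.i.d. rows $(X_i,Y_i,T_i)_{i\le n}$ with binary outcomes. A row with $Y_i=1$ is a *responder*. Let $p_g(x)$ be the response probability in arm $g\in\{T,C\}$. Every trial below satisfies:

- **(A1)** $T_i$ is a fair coin, independent of $X_i$.
- **(A2)** $p_T(x)\le1/2$ and $p_C(x)\le1/2$ for all $x$.

Put $\bar y_g=\mathbb E p_g(X)$, $\lambda_g=\bar y_g(1-\bar y_g)$ and $p=(\bar y_T+\bar y_C)/2>0$. A trial is *null* if $p_T=p_C$. The sample has $n_T$ treated rows, $n_C$ controls and $n_+$ responders.

Let $\mathcal F$ be a countable class of scorers. We write $x\prec x'$ when the scorer under discussion lists $x$ before $x'$. Ties are broken by an independent uniform variable, regarded as part of $X$. The letter $K$ denotes absolute constants, which may change from line to line.

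### Qini coefficient [1, 2]

Among the first $k$ rows of an ordering, let $N^g(k)$ count the rows of arm $g$ and $R^g(k)$ its responders. Define

$$q(k)=R^T(k)-R^C(k)\frac{N^T(k)}{N^C(k)},\qquad A=\sum_{k=1}^n\Big(q(k)-\frac kn\,q(n)\Big),\qquad Q=\frac{A}{A^*}.$$

Here $A^*$ is the maximum of $A$ over all orderings, and the baseline is the usual straight line. The second term of $q(k)$ is zero when $N^C(k)=0$, and $Q=0$ when $A^*\le0$. Thus $Q\le1$.

For a fixed scorer and trial, $A^*/n^2\to a^*$ and $Q(f)\to\mathbf Q(f)$ in probability (Appendix E), where

$$a^*=\tfrac14\big[\bar y_T(1-\bar y_T/2)-(1-\bar y_C)\ln(1-\bar y_C)\big]\in[p/4,\,p/2],$$

$$\mathbf Q(f)=\frac{\lambda_T\big(AUC_T(f)-\frac12\big)-\lambda_C\big(AUC_C(f)-\frac12\big)}{2a^*}.$$

In this formula, $AUC_g$ is the probability that a responder of arm $g$ precedes a non-responder of that arm. Note that $|\mathbf Q|\le2$. The task is to bound $Q(f)-\mathbf Q(f)$ uniformly over $\mathcal F$.

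[1] Radcliffe, Using control groups to target on predicted lift, 2007.
[2] Betlei, Diemert and Amini, Data-dependent generalization bounds for the Qini coefficient and its maximization for uplift prediction, 2019.

## Current methods

### Two-AUC bounds [2–5]

- These are the closest results. Building on [3], Proposition 1 of [2] identifies $Q$ with a combination of two empirical AUCs.
- Theorem 1 of [2] then controls each AUC with the local Rademacher complexities of [4]. A later paper [5] does the same for an uplift area without prefix reweighting.
- **Difference:** the identification holds in the limit for a fixed scorer. On a sample, $Q$ also depends on how the two arms are interleaved, which neither AUC records.

[3] Kuusisto et al., Support vector machines for differential prediction, 2014.
[4] Ralaivola and Amini, Entropy-based concentration inequalities for dependent variables, 2015.
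[5] Betlei, Diemert and Amini, Treatment targeting by AUUC maximization with generalization guarantees, arXiv:2012.09897.

### Evaluation of a given ranking [6–8]

- Variants of the uplift and Qini curves are catalogued in [6], and [7] finds that they can rank models differently.
- Central limit theorems for rank-weighted treatment effects are proved in [8].
- **Difference:** these works give no bounds that are uniform over a model class.

[6] Devriendt, Guns and Verbeke, Learning to rank for uplift modeling, arXiv:2002.05897.
[7] Li, UpliftBench: Revealing outcome-regime and objective mismatch in uplift evaluation, arXiv:2608.00915.
[8] Yadlowsky et al., Evaluating treatment prioritization rules via rank-weighted average treatment effects, 2025.

### Random-label penalties [9, 10]

- In classification, the best fit to random or permuted labels bounds overfitting linearly [9]. The placebo Qini applies this idea to the treatment labels.
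- Symmetrization extends to nonlinear statistics that depend weakly on each row [10].
- **Difference:** one control responder at the top of the list can change $A$ by order $n^2$. Theorem 3 shows that the linear bound is false for $Q$.

[9] Koltchinskii, Rademacher penalties and structural risk minimization, 2001; Bartlett, Boucheron and Lugosi, Model selection and error estimation, 2002; Magdon-Ismail, Permutation complexity bound on out-sample error, 2010.
[10] Maurer and Pontil, Uniform concentration and symmetrization for weak interactions, 2019.

## Proposed contributions

- **The optimal ordering that normalizes $Q$**
- **A lower bound for all two-AUC arguments**
- **Placebo generalization bounds for $Q$, with matching lower bounds**

### Optimal ordering

Denote the four kinds of rows by T1, T0, C1, C0, according to arm and outcome. Let their counts be $t_1,t_0,c_1,c_0$, and put $G=\sum_{l=1}^{c_1}l/(c_0+l)$.

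**Proposition 1** *Suppose $n_C\ge1$. If $G\le\frac{c_1}{n_C}\cdot\frac{n_T+t_1+1}{2}$, then the block ordering (T1, C0, T0, C1) is optimal and*

$$A^*=\frac{t_1(n-t_1)}2+n_T\Big(\frac{(n+1)c_1}{2n_C}-G\Big).\tag{1}$$

*Otherwise (T1, C0, C1, T0) is optimal.*

The normalization does not keep $Q$ in $[-1,1]$. Take $n_T=n_C=m$, $t_1=c_1=pm$ and the ordering (C1, T0, T1, C0). All $q(k)$ are nonpositive and $q(n)=0$, so the T0 block gives $A\le-t_0^2/2$. Since $0<A^*\le2pm^2$, we get $Q\le-(1-p)^2/(4p)$.

### Limits of two-AUC bounds

**Theorem 1** *For every $p\in(0,1/8]$ there are a null trial with outcome rate $p$ and finite classes $\mathcal F_n$ such that:*

1. *All members of $\mathcal F_n$ order every responder/non-responder pair in the same way.*
2. *$\mathbf Q(f)=0$ for every $f\in\mathcal F_n$, but*

$$\max_{f\in\mathcal F_n}Q(f)\ge\kappa(p)-o_P(1),\qquad \kappa(p)=\frac{1-2p}{2}+p\ln(2p)+\frac{(1-2p)^2}{4}.$$

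Here $\kappa(p)>1/3$, and $\kappa(p)\to3/4$ as $p\to0$. At $p=0.05$, close to the rate of the Criteo data in [2], it exceeds $0.53$.

By the first property, the pairwise loss class of each arm is a single function, so its Rademacher complexity is zero. Shrinking the scores also makes the complexity of the score class arbitrarily small, without changing $Q$. Hence no penalty that vanishes with these complexities as $n\to\infty$ can bound $Q-\mathbf Q$.

This refutes Proposition 1 of [2] as a sample identity. It does not contradict bounds stated for the two-AUC statistic itself.

### Generalization bounds for Q

Let $Q^\sigma(f)$ be the Qini coefficient after the treatment labels are replaced by independent fair signs $\sigma_i$, with $+1$ meaning treated. Define

$$\hat\Pi=\mathbb E_\sigma\sup_{f\in\mathcal F}\big(Q^\sigma(f)\big)_+,\qquad \Delta=\sum_{g\in\{T,C\}}\frac{\bar y_g}{2p}\;\mathbb E\sup_{f\in\mathcal F}\big|\widehat{AUC}_g(f)-AUC_g(f)\big|.$$

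An arm with no responder/non-responder pair contributes zero to $\Delta$. The quantity $\Delta$ is the two-sided form of what [2] controls, and any uniform AUC bound may be substituted for it. Put

$$\varphi_p(x)=\min\big\{x^{1/2},\,(x^2/p)^{1/3}\big\},\qquad \eta=\sqrt{\frac{\log(e/\delta)}{np}}.$$

**Theorem 2** *Assume (A1) and (A2), and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies both*

$$\mathbf Q(f)\ge Q(f)-K\big(\Delta+\hat\Pi+\eta\big),\tag{2}$$

$$\mathbf Q(f)\ge Q(f)-K\,\varphi_p\big(\hat\Pi+\eta\big).\tag{3}$$

The constant does not depend on the class or on the outcome rate. As in [2], the confidence term is governed by the number of responders.

**Theorem 3**

*(a) For every class and every null trial, $\mathbb E\sup_f(Q(f)-\mathbf Q(f))_+=\mathbb E\hat\Pi$. Consequently, a nonnegative penalty that bounds $\sup_f(Q-\mathbf Q)$ with probability at least $1-\delta$ in that trial has mean at least $\mathbb E\hat\Pi-\delta$.*

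*(b) For every $p\in(0,1/8]$ and $x\in(0,1/64]$ there are a trial with outcome rate $p$ and finite classes $\mathcal F_n$ such that*

$$\hat\Pi\le Kx+o_P(1),\qquad \max_{f\in\mathcal F_n}\big(Q(f)-\mathbf Q(f)\big)\ge\tfrac12\varphi_p(x)-o_P(1).$$

By (a), the placebo term in (2) has the right order for each class in null trials. By (b), both exponents and the dependence on $p$ in $\varphi_p$ are optimal. Since $\varphi_p(x)/x\to\infty$ as $x\to0$, the term $\Delta$ cannot be removed from (2).

**Application:** given a procedure that maximizes $Q$ over $\mathcal F$, one estimates $\hat\Pi$ by rerunning it on redrawn treatment labels. Bound (2) combines the result with an AUC bound to certify the selected model on its training data.

## Constructions

### A class with zero within-arm complexity (proof of Theorem 1)

Let the feature be uniform on $[0,1]$ and put $s=2p$. Both response probabilities equal $1/2$ on $[0,s]$ and vanish elsewhere.

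Cut $(s,1]$ into $n^3$ equal cells. For each union $E$ of cells, let $f_E$ equal $2$ on $[0,s]$, $1$ on $E$ and $0$ elsewhere. These scorers are linear in a one-hot encoding. All responders lie in $[0,s]$, which every scorer lists first and in the same order. This proves the first property, and $\mathbf Q=0$ because the trial is null.

With probability tending to one, no two rows share a cell. Choose $E$ to be the union of the cells containing controls. The list then has three blocks. Uniformly, up to errors $o_P(n)$:

- On $[0,s]$, we have $q(k)=0$.
- On the remaining controls, $q(k)=\frac{np}{2}(1-s/b)$, where $b=2N^C(k)/n$ runs from $s$ to $1$.
- On the remaining treated rows, $q(k)=\frac{np}{2}(1-a)$, where $a=2N^T(k)/n$ runs from $s$ to $1$.

Therefore

$$\frac{A}{n^2}\to\frac p4\Big[\int_s^1\Big(1-\frac sb\Big)db+\int_s^1(1-a)\,da\Big]=\frac p2\,\kappa(p).$$

Divide by $a^*\le p/2$. ∎

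### Null trials (proof of Theorem 3(a))

In a null trial, $T$ is independent of $(X,Y)$ and $\mathbf Q\equiv0$. The observed sample and the placebo sample thus have the same law, which gives the identity. Since $Q\le1$, the event on which a penalty fails contributes at most $\delta$ to the mean. ∎

### A class that the placebo understates (proof of Theorem 3(b))

Choose $h\in(0,1/8]$ so that $x=\mu h^2/p$, where $\mu=\min(h,p)$. Checking the cases $h\le p$ and $h\ge p$ gives $\varphi_p(x)=\mu h/p$. Divide $[0,1]$ into four regions.

| Region | Mass | $p_T$ | $p_C$ |
|---|---|---|---|
| $\mathcal X_1$ | the remainder, at least $1/2$ | 0 | 0 |
| $\mathcal X_2$ | $h$ | 0 | 0 |
| $\mathcal X_3$ | $\mu$ | 1/2 | 0 |
| $\mathcal X_4$ | $2p-\mu/2$ | 1/2 | 1/2 |

The outcome rate is $p$. Cut $\mathcal X_2$ into $n^2$ equal cells. For each union $E$ of at most $n$ cells, let $f_E$ be constant on each of the following sets and list them in this order:

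$$\mathcal X_1,\quad \mathcal X_2\setminus E,\quad \mathcal X_3,\quad E,\quad \mathcal X_4.$$

**Overfitting.** Every $E$ has mass at most $1/n$, so $\mathbf Q(f_E)=\mathbf Q(f_\emptyset)+o(1)$ uniformly in $E$. Let $E$ consist of the cells met by the sample. No control responds before $\mathcal X_4$, so $q(k)=R^T(k)$ up to that region.

Passing from $f_\emptyset$ to $f_E$ moves every responder of $\mathcal X_3$ ahead of every row of $\mathcal X_2$. This raises $A$ by $(\mu h/4+o_P(1))n^2$. As $Q(f_\emptyset)\to\mathbf Q(f_\emptyset)$ and $a^*\le p/2$, the gap is at least $\mu h/(2p)-o_P(1)$.

**Placebo.** Only the prefixes ending in $\mathcal X_2\cup\mathcal X_3$ depend on $E$, and all of them contain the rows of $\mathcal X_1$. With probability tending to one there are at most $3hn$ such prefixes. On them, under the placebo labels and simultaneously for all $E$,

$$N^C\ge n/5,\qquad |N^T-N^C|\le3hn,\qquad R^C\le\mu n.$$

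Moreover, $R^T-R^C$ is a partial sum of signs along an order of $\mathcal X_3$ that does not depend on $E$. It is therefore uniformly $o_P(n)$.

From $q=R^T-R^C-(N^T-N^C)R^C/N^C$ we get $|q|\le15\mu hn+o_P(n)$. So the placebo areas of $f_E$ and $f_\emptyset$ differ by at most $(90\mu h^2+o_P(1))n^2$.

The placebo sample comes from a null trial with outcome rate $p$. Hence $Q^\sigma(f_\emptyset)\to0$, and its limiting normalizer is at least $p/4$. This gives $\max_EQ^\sigma(f_E)\le360x+o_P(1)$. The positive part lies in $[0,1]$, so the same bound holds for $\hat\Pi$. ∎

## Conclusion

For balanced trials with response probabilities at most 1/2:

- Within-arm complexities alone give no generalization bound for the reweighted Qini coefficient.
- Adding the placebo Qini restores a bound, and every class requires this term in null trials.
- The placebo Qini alone controls overfitting through $\varphi_p$, which is optimal up to constants for $p\le1/8$.
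- Open questions: removing (A2), and finding the sharp dependence on the treatment ratio in unbalanced trials.

## Appendix: remaining proofs

### A. Proof of Proposition 1

The baseline does not depend on the ordering, so we maximize $\sum_kq(k)$. For a given pattern of arms, every $q(k)$ is largest when T1 precedes T0 and C0 precedes C1. Put $v_0=0$ and $v_l=l/(c_0+l)$ for $l\ge1$. After $i$ treated rows and $j$ controls,

$$q=\min(i,t_1)-i\,v_{(j-c_0)_+}.$$

Consider the first point $(i^\circ,j^\circ)$ of this lattice path with $i^\circ\ge t_1$ and $j^\circ\ge c_0$. One of these inequalities is an equality. Reroute the path to this point through the T1 block, then the C0 block, then a straight segment.

If $k\le t_1+c_0$ or $j^\circ=c_0$, the new value is $\min(k,t_1)$, the largest possible. Otherwise the old path had $i\le t_1$, and its value $i(1-v_{k-i-c_0})$ is at most the new value $t_1(1-v_{k-t_1-c_0})$. So we may assume that the ordering starts with T1, C0.

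Suppose the $l$-th C1 row comes after $i_l$ treated rows, where $t_1\le i_1\le\dots\le i_{c_1}\le n_T$. The total subtracted from the curve is

$$\sum_{l=1}^{c_1}\Big[i_lv_l+(v_l-v_{l-1})\frac{n_T(n_T+1)-i_l(i_l+1)}2\Big].$$

This is concave in $(i_l)$, so it is minimized at a vertex of the simplex. At a vertex, $i_l=t_1$ for $l\le s$ and $i_l=n_T$ for $l>s$. Passing from $s-1$ to $s$ changes the total by

$$t_0\Big[(v_s-v_{s-1})\frac{n_T+t_1+1}2-v_s\Big].$$

These increments are nonincreasing in $s$, so the minimum is at $s=0$ or $s=c_1$. Summing them gives the stated criterion. Evaluating $A$ at $s=0$ gives (1). ∎

### B. Notation and a tool for Theorem 2

For a scorer $f$, let $r_i$ be the position of row $i$ and $\rho_k$ the fraction of responders among the first $k$ rows. For signs $\sigma$ put

$$U_k=\sum_{r_i\le k}\sigma_iY_i,\qquad V_k=\sum_{r_i\le k}\sigma_i(1-Y_i),\qquad D_k=U_k+V_k,$$

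$$\ell_k=(1-\rho_k)U_k-\rho_kV_k,\qquad w_k=(1-\rho_k)|U_k|+\rho_k|V_k|.$$

With $\sigma$ as the treatment labels, direct substitution gives

$$q(k)=U_k-\frac{R^C(k)}{N^C(k)}D_k,\qquad\text{and}\qquad q(k)=\frac{\ell_k}{1-D_k/k}\ \text{ if }N^C(k)>0.\tag{4}$$

The signs are independent of the data unless we indicate the true signs $\tau_i=2T_i-1$. Suprema are over $f\in\mathcal F$. Let $I$ be a uniformly random subset of the rows, independent of everything else. Set $\varepsilon=n\sqrt{np}$ and

$$\hat W=\mathbb E_\sigma\sup\sum_kw_k,\qquad \mathsf U=\mathbb E\sup\sum_k|U_k|,\qquad \mathsf H=\mathbb E\sup\sum_k\rho_k|D_k|,$$

$$\mathsf B=\mathbb E\sup\sum_{i\in I}Y_i\Big|\sum_{j\notin I}\sigma_j\mathbb 1\{X_j\prec X_i\}\Big|.$$

Since $Q-\mathbf Q\le3$, we may assume that $\eta$ is below a small absolute constant. In particular, $np$ is large.

For $\mathcal A\subset\mathbb R^m$ write $b(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\sum_i\sigma_ia_i$. Let

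$$\gamma_2(\mathcal A)=\inf\sup_{a\in\mathcal A}\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(a,\mathcal A_j),$$

where the infimum is over subsets with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. We use two published facts [11]:

- Generic chaining gives $b(\mathcal A)\le K\gamma_2(\mathcal A)$.
- The Bednorz–Latała theorem, with the majorizing measure theorem, gives $\mathcal A\subset\mathcal A'+\mathcal A''$ where $\sup_{\mathcal A'}\|a\|_1\le Kb(\mathcal A)$ and $\gamma_2(\mathcal A'')\le Kb(\mathcal A)$.

The next lemma and its proof follow the chain rule of Chu and Raginsky [12].

**Lemma 1** *If $\mathcal A\subset[0,M]^m$ is finite, then*

$$\mathbb E\sup_{a\in\mathcal A}\int_0^M\Big|\sum_i\sigma_i\mathbb 1\{a_i>t\}\Big|dt\le K\big(b(\mathcal A)+M\sqrt m\big).$$

*Proof.* Take $M=1$. The integral equals $\sup_{\phi\in\Phi}\sum_i\sigma_i\phi(a_i)$, where $\Phi$ consists of the 1-Lipschitz functions on $[0,1]$ that vanish at $0$. Extend them to $\mathbb R$ by constants. Replacing $a$ by its component in $\mathcal A''$ costs at most $Kb(\mathcal A)$.

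The class $\Phi$ has uniform nets $\Phi_j$ with at most $2^{2^j}$ elements and mesh $K2^{-j}$. Approximate $\Phi(\mathcal A'')$ by $\{0\}$ at level $0$ and by $\Phi_{j-1}(\mathcal A''_{j-1})$ at level $j\ge1$. This gives $\gamma_2(\Phi(\mathcal A''))\le K(\gamma_2(\mathcal A'')+\sqrt m)$. Apply generic chaining. ∎

[11] Bednorz and Latała, On the boundedness of Bernoulli processes, 2014; Talagrand, Upper and Lower Bounds for Stochastic Processes, 2014.
[12] Chu and Raginsky, A chain rule for the expected suprema of Bernoulli processes, 2023.

### C. What the placebo detects

The curve is nonlinear in the signs. To bound its supremum from below, we select a scorer using signs that are only weakly correlated with the placebo labels.

**Lemma 2** *For every sample, $\hat W\le K(nn_+\hat\Pi+n\sqrt{n_+}+1)$.*

*Proof.* Fix $(X_i,Y_i)_{i\le n}$ and put $\hat L=\mathbb E_\sigma\sup\sum_k\ell_k$. We have

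$$\sum_k\ell_k=\sum_{Y_i=1}\sigma_i\alpha_i-\sum_{Y_i=0}\sigma_i\beta_i,\qquad \alpha_i=\sum_{k\ge r_i}(1-\rho_k),\quad \beta_i=\sum_{k\ge r_i}\rho_k.$$

Here $\alpha_i\le n$ and $\beta_i\le\sum_k\min(1,n_+/k)\le2\sqrt{nn_+}$. By Jensen's inequality, each of the two sums has expected supremum at most $\hat L$. The integrals of Lemma 1 for these two families are $\sum_k(1-\rho_k)|U_k|$ and $\sum_k\rho_k|V_k|$. So, for an absolute $K_1\ge1$,

$$\hat W\le K_1\big(\hat L+n\sqrt{n_+}\big).\tag{5}$$

Put $\theta=1/(8K_1)$. Draw fair signs $\sigma'$ and choose a scorer maximizing $\sum_k\ell_k(\sigma')$. Independently for each $i$, set $\sigma_i=\sigma_i'$ with probability $\theta$ and draw a fresh sign otherwise. The vector $\sigma$ is uniform.

Given $\sigma'$, the scorer is fixed and the $\sigma_i$ are independent. Also $\ell_k=\sum_{r_i\le k}\sigma_i(Y_i-\rho_k)$ has variance at most $n_+$. With Hoeffding's inequality, we obtain conditionally

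$$\mathbb E\ell_k=\theta\ell_k(\sigma'),\qquad \mathbb E|\ell_k|\le\theta w_k(\sigma')+\sqrt{n_+},\qquad \mathbb P(|D_k|>2\theta k)\le2e^{-\theta^2k/2}.$$

Both $|q(k)|$ and $|\ell_k|$ are at most $k$, so (4) gives

$$q(k)\ge\ell_k-4\theta|\ell_k|-2k\,\mathbb 1\{|D_k|>2\theta k\}.$$

Sum over $k$, take expectations and use (5):

$$\mathbb E_\sigma\sup\sum_kq(k)\ge\theta\hat L-4\theta^2\hat W-n\sqrt{n_+}-K\ge4\theta^2\hat W-2n\sqrt{n_+}-K.$$

For the other direction, write $\sum_kq(k)=A+\frac{n+1}2q(n)$. Except with probability $e^{-n/8}$, the placebo labels have $N^C(n)\ge n/4$. On this event $q(k)\le n_+$ and $q(n)\ge-3n_+$, so $A^*\le4nn_+$. Also $|q(n)|\le2|\ell_n|$. Off this event, $\sum_kq(k)\le n^2$. Hence

$$\mathbb E_\sigma\sup\sum_kq(k)\le4nn_+\hat\Pi+2n\sqrt{n_+}+K.$$

Compare the last two displays. ∎

**Lemma 3** *$\mathsf U+\mathsf H\le K(\mathbb E\hat W+1)$.*

*Proof.* Draw a sample $(X,Y',\sigma')$ and choose a scorer maximizing $\sum_k|U'_k|$. Independently for each row, keep $(Y_i',\sigma_i')$ with probability $1/4$ and otherwise redraw it given $X_i$. The result $(X,Y,\sigma)$ has the same law as the first sample.

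Given the first sample, $\mathbb EU_k=U_k'/4$. By (A2), each $Y_i$ has mean at most $5/8$, so $\mathbb P(\rho_k>3/4)\le e^{-k/32}$. Thus

$$\mathbb Ew_k\ge\tfrac1{16}|U_k'|-ke^{-k/32}.$$

Summing gives $\mathsf U\le16\,\mathbb E\hat W+K$. Finally, $\rho_k|D_k|\le|U_k|+w_k$. ∎

### D. What the generalization gap requires

Put $\psi_{ij}=\tau_iY_i\mathbb 1\{X_i\prec X_j\}$ and $m_f=\mathbb E\psi_{12}$. Define

$$Z_1=\sup\sum_k\rho_k|D_k(\tau)|,\qquad Z_2=\sup\Big|\sum_{i\ne j}(\psi_{ij}-m_f)\Big|.$$

**Lemma 4** *$\mathbb EZ_1\le2\mathsf H$ and $\mathbb EZ_2\le8(\mathsf U+\mathsf B+\varepsilon)$.*

*Proof.* Generate outcomes as $Y_i(g)=\mathbb 1\{\xi_i\le p_g(X_i)\}$, with independent uniform $\xi_i$. Let $\tilde Y_i$ be the outcome under a second, independent assignment. Then

$$Y_i\le Y_i(T)+Y_i(C)=2\,\mathbb E[\tilde Y_i\mid X,\xi,\tau].$$

The triple $(X,\tilde Y,\tau)$ has the law of $(X,Y,\sigma)$. Since $\rho_k$ is linear in the outcomes, Jensen's inequality gives the first claim.

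The sum in $Z_2$ is four times the average over $I$ of its restriction to $i\in I$, $j\notin I$. Let $\bar\psi_i$ be the mean of $\psi_{ij}$ given row $i$, and split

$$\psi_{ij}-m_f=(\psi_{ij}-\bar\psi_i)+(\bar\psi_i-m_f).$$

Symmetrize the first part over the rows $j\notin I$, and use $\mathbb 1\{X_i\prec X_j\}=1-\mathbb 1\{X_j\prec X_i\}$. Its expected absolute supremum is at most $2(\mathsf B+np\sqrt n)\le2(\mathsf B+\varepsilon)$.

Symmetrize the second part over $i\in I$, absorb $\tau_i$ into $\sigma_i$, and restore the rows $j\notin I$ by Jensen's inequality. The result is at most

$$2\,\mathbb E\sup\sum_{j\notin I}\Big|\sum_{i\in I}\sigma_iY_i\mathbb 1\{X_i\prec X_j\}\Big|.$$

The inner sum is the average of $U_{r_j}$ over the signs outside $I$. So this is at most $2\mathsf U$. ∎

**Lemma 5** *(a) $\mathsf B\le K(n^2p\,\Delta+\varepsilon)$. (b) $\mathsf B\le3n^2p\,\varphi_p\big(\mathsf H/(n^2p)\big)+\varepsilon$.*

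*Proof of (a).* For a list $P$ of features and fresh i.i.d. features $X_j'$, put

$$B(P,m)=\mathbb E\sup\sum_{x\in P}\Big|\sum_{j\le m}\sigma_j\mathbb 1\{X_j'\prec x\}\Big|.$$

This is monotone and subadditive in each argument. Hence $\mathsf B\le\sum_g\mathbb EB(P_g,n)$, where $P_g$ lists the responders of arm $g$.

Let $J_g$ be the set of rows of arm $g$ with $\xi_j>1/2$. By (A2) they are non-responders. Given $J_g$ and $P_g$, their features are i.i.d. with the law of $X$. Except with probability $e^{-n/32}$ we have $|J_g|\ge n/8$, and then $B(P_g,n)\le8B(P_g,|J_g|)$.

By Jensen's inequality we may enlarge $J_g$ to the set $\mathcal N_g$ of all non-responders of arm $g$. Apply Lemma 1 to $a_j=\#\{x\in P_g:X_j\prec x\}$, which lies in $[0,|P_g|]$. This gives

$$\mathbb EB(P_g,n)\le K\Big(\mathbb E\sup\sum_{j\in\mathcal N_g}\sigma_ja_j+\varepsilon\Big).$$

Condition on all labels and on $P_g$. The features in $\mathcal N_g$ are then i.i.d., and $\sum_ja_j=|P_g||\mathcal N_g|(1-\widehat{AUC}_g)$. Standard desymmetrization, followed by Jensen's inequality, gives conditionally

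$$\begin{aligned}\mathbb E\sup\sum_j\sigma_ja_j&\le2\,\mathbb E\sup\Big|\sum_j(a_j-\mathbb Ea_j)\Big|+|P_g|\sqrt n\\&\le4n|P_g|\;\mathbb E\sup\big|\widehat{AUC}_g-AUC_g\big|+|P_g|\sqrt n.\end{aligned}$$

Finally, $|P_g|$ has mean $n\bar y_g/2$ and standard deviation at most $\sqrt{np}$. Take expectations and sum over $g$.

*Proof of (b).* Let $k_1<\dots<k_{n_+}$ be the positions of the responders. Restoring the signs in $I$ by Jensen's inequality gives $\mathsf B\le\mathbb E\sup\sum_l|D_{k_l}|$.

Put $d_l=(|D_{k_l}|-|D_n|)_+$ and $M=n\sum_k\rho_k|D_k|$. Then

$$M\ge\sum_kk\rho_k|D_k|=\sum_l\sum_{k\ge k_l}|D_k|.$$

The walk $|D_k|$ has unit steps and ends at $|D_n|$, so the $l$-th inner sum is at least $d_l^2/2$. Also $k\rho_k=l$ at $k=k_l$. Therefore

$$\sum_ld_l^2\le2M,\qquad \sum_l l\,d_l\le M.$$

The first inequality gives $\sum_ld_l\le\sqrt{2n_+M}$. Using the first for $l\le M^{1/3}$ and the second for larger $l$ gives $\sum_ld_l\le3M^{2/3}$. By the Cauchy–Schwarz and Jensen inequalities,

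$$\mathsf B\le np\sqrt n+\min\big\{(2n^2p\,\mathsf H)^{1/2},\,3(n\mathsf H)^{2/3}\big\},$$

which implies (b). ∎

### E. Proof of Theorem 2

**Concentration.** Let $Z$ be a function of independent rows, and let $Z^{(i)}$ be its value when row $i$ is replaced by an independent copy. The moment inequality of [13] gives, for $s\ge2$,

$$\|Z-\mathbb EZ\|_s\le K\sqrt s\,\Big\|\Big(\sum_i(Z-Z^{(i)})^2\Big)^{1/2}\Big\|_s.$$

Inserting a row in a list duplicates one prefix and adds the row to that copy and to all longer prefixes. Each term $\rho_k|D_k|$ or $w_k$ is at most $2n_+$. Adding a responder to the prefix changes the term by at most $3$. Adding a non-responder changes it by at most $2\rho_k$, and $\sum_k\rho_k\le2\sqrt{nn_+}$.

A replacement is a deletion followed by an insertion. So for $Z=Z_1$ and $Z=\hat W$,

$$|Z-Z^{(i)}|\le K\big(n(Y_i+Y_i')+\sqrt{nn_+}\big),$$

where $Y_i'$ is the new outcome. The same bound holds for $Z_2$ directly from its definition.

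The sum of the squared differences is thus at most $Kn^2\sum_i(Y_i+Y_i')$. This binomial sum has $L^{s/2}$ norm at most $K(np+s)$. Take $s=2\log(e/\delta)\le np$. By Markov's inequality, each of $Z_1,Z_2,\hat W$ is within $Kn^2p\eta$ of its mean, except with probability $e^{-s}\le\delta/7$.

The same inequality applies to the counts. Each of the following fails with probability at most $\delta/7$:

$$|n_T-n/2|\le Kn\eta,\qquad |t_1-n\bar y_T/2|\le Knp\eta,\qquad |c_1-n\bar y_C/2|\le Knp\eta.$$

We work on the intersection of these six events. There $n_+\le2np$.

**Normalizer.** Put $c=c_1/n_C=\bar y_C+O(p\eta)$. For small $\eta$, (A2) gives $c\le0.51$, and $n_T/n_C\ge0.8$. By concavity,

$$G\le\frac{c_1(c_1+1)}{2c_0+c_1+1}\le0.4\,c_1.$$

So the first case of Proposition 1 applies. Comparison with an integral gives $G=n_C[c+(1-c)\ln(1-c)]+O(1)$. Substituting in (1), and using $q(n)=t_1-n_Tc$, we get

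$$A^*=n^2a^*\big(1+O(\eta)\big),\qquad q(n)=\tfrac n2(\bar y_T-\bar y_C)+O(np\eta).\tag{6}$$

**Area.** We have

$$\sum_kU_k(\tau)=\sum_i\tau_iY_i+\sum_{i\ne j}\psi_{ij},\qquad m_f-\frac{\bar y_T-\bar y_C}4=a^*\mathbf Q(f).\tag{7}$$

The second identity holds because $\mathbb E\big[p_g(X_1)(\mathbb 1\{X_1\prec X_2\}-\frac12)\big]=\lambda_g(AUC_g-\frac12)$.

For a fixed scorer, $\sum_k|D_k(\tau)|=O_P(n^{3/2})$. So (4), (6), (7) and the law of large numbers for U-statistics prove the limits stated in the problem formulation.

For the uniform bound, note that $D_k<0$ implies $N^C(k)>k/2$. By (4), this gives $q(k)\le U_k(\tau)+2\rho_k|D_k(\tau)|$ in all cases. With (6), (7) and Lemma 4, every $f$ satisfies

$$A(f)-n^2a^*\mathbf Q(f)\le2Z_1+Z_2+Kn^2p\eta\le K\big(\mathsf U+\mathsf H+\mathsf B+n^2p\eta\big).$$

If $Q(f)\le-2$, there is nothing to prove. Otherwise $|Q(f)|\le2$, and (6) gives $Q(f)=A(f)/(n^2a^*)+O(\eta)$. Hence

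$$Q(f)-\mathbf Q(f)\le K\Big(\frac{\mathsf U+\mathsf H+\mathsf B}{n^2p}+\eta\Big).$$

Lemma 3, the concentration of $\hat W$ and Lemma 2 give

$$\mathsf U+\mathsf H\le Kn^2p\,(\hat\Pi+\eta).$$

Lemma 5(a) now yields (2). Lemma 5(b) yields (3), because $\varphi_p(Kx)\le K\varphi_p(x)$ for $K\ge1$ and $x\le2\varphi_p(x)$ for $x\le2$. ∎

[13] Boucheron, Bousquet, Lugosi and Massart, Moment inequalities for functions of independent random variables, 2005.
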